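# Sharp Comparisons of Replacing and Accumulating Eligibility Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Sutton (1996) proved that first-visit Monte Carlo, the batch form of TD(1) with replacing traces, eventually has no more variance or mean squared error (MSE) than every-visit Monte Carlo, the batch form with accumulating traces. They gave no bound on the number of trials needed, and left the case λ < 1 open. We address both questions. For λ = 1 we compute the errors exactly and show that the two MSE curves cross at most once. If the state is revisited with probability $p$, the first-visit method is strictly better after any $n\ge 2/p+7/2$ trials, and both constants are optimal. For every 0 < λ < 1 we show that the long-run ordering can fail, and we find the exact bounds that take its place. At the starting state, the limiting ratio of accumulate-trace MSE to replace-trace MSE lies between $4(1+\lambda)/(2+\lambda)^2$ and $2/(1+\sqrt{1-\lambda^2})$, and neither bound can be improved for any λ. Somewhat wider bounds hold at every state under every starting distribution.

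**Keywords:** reinforcement learning, temporal difference learning, eligibility trace, Monte Carlo method, mean squared error, time reversal

## 1. Two Kinds of Trace

An eligibility trace determines how much of a prediction error is charged to each state visited earlier. The two classical traces both decay by a factor λ per step. They differ when a state recurs: an *accumulating* trace adds 1 to its current value, while a *replacing* trace returns to 1. We ask which rule extracts more accurate predictions from the same data.

The basic answer is due to Singh and Sutton (1996). For λ = 1 on undiscounted absorbing chains, they identified the two batch algorithms with every-visit and first-visit Monte Carlo (MC). Their main comparison (Theorem 10 and Corollary 10a of that paper) says that first-visit MC has no larger variance or MSE once the number of trials exceeds an unspecified threshold. Their proof also yields the limiting ratio $1+p$ of the two variances, a factor known for passage times as well (see the preprint *Transition counts*, arXiv:2612.42987). They asked for an extension to λ < 1.

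Later analyses have gone in other directions. Singh and Dayan (1998) derived expressions from which the error curves of offline MC and temporal-difference (TD) methods can be computed for a given chain. Kearns and Singh (2000) and Pan and Schölkopf (2026) studied phased TD updates. Grünewälder and Obermayer (2011) found the best unbiased value estimator, and Cheikhi and Russo (2023) quantified the asymptotic gain of batch TD(0) over first-visit MC. We know of no earlier bound on the Singh–Sutton threshold, and of no comparison of the two traces at λ < 1 that is uniform over chains.

Section 2 defines the estimators and shows by example that the ordering at λ = 1 does not persist. Section 3 makes the comparison at λ = 1 exact, and Section 4 treats general λ. The main results are Theorems 2 and 4.

## 2. Batch TD(λ) and Monte Carlo Estimators

Consider a finite Markov chain that reaches a terminal state $T$ with probability one. Given the states, the rewards are independent, have finite variance, and have laws that depend only on the corresponding transitions. The *return* from a visit is the sum of all later rewards. Its expectation from state $s$ is $V(s)$, with $V(T)=0$. There is no discounting except in Section 3.4. The data are $n$ independent trials, and states that cannot be visited are deleted.

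We fix a state $s$ whose value is to be estimated. Let $p<1$ be the probability that the chain, started at $s$, revisits $s$, and let $q=1-p$. Let $v$ be the variance of the return from $s$. We assume $v>0$.

### 2.1. Batch TD(λ) Algorithms

In a trial $s_0,s_1,\dots$, the accumulating and replacing traces of a state $y$ are

$$e^A_t(y)=\sum_{k=0}^t\lambda^k\,\mathbf 1\{s_{t-k}=y\},\qquad e^R_t(y)=\max_{0\le k\le t}\lambda^k\,\mathbf 1\{s_{t-k}=y\}.$$

Batch TD(λ) replays the data with a small fixed step size until the estimates settle. Its limit $\hat V$ solves

$$\sum_{\text{trials}}\ \sum_t e_t(y)\big[r_{t+1}+\hat V(s_{t+1})-\hat V(s_t)\big]=0\quad\text{for every visited }y.\tag{1}$$

Unvisited states and $T$ have estimate 0. Appendix A.3 verifies uniqueness and convergence for 0 < λ < 1. With accumulating traces, (1) is tabular LSTD(λ) (Boyan, 2002). We write $Var^A_n$, $MSE^A_n$, $Var^R_n$ and $MSE^R_n$ for the errors at $s$.

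### 2.2. Monte Carlo Algorithms

At λ = 1 the sums in (1) telescope. Accumulating traces give *every-visit MC*, the average of the returns from all visits to $s$. Replacing traces give *first-visit MC*, which uses only the earliest visit in each trial. We mark these by superscripts $E$ and $F$. Both ignore whatever precedes the first visit, so in analyzing them we let all $n$ trials start at $s$.

### 2.3. A Small Counterexample

Let 0 < λ < 1. Each trial starts at $s$ and moves at once to a state $y$. It stays there for a nondegenerate geometric number of steps, $\tau_i$ in trial $i$, and then terminates. The only reward is a fair sign $\epsilon_i=\pm1$ on termination, so all true values are 0.

With either trace, equation (1) at $s$ is

$$\sum_i\Big[\hat V(y)-\hat V(s)+\lambda^{\tau_i}\big(\epsilon_i-\hat V(y)\big)\Big]=0 .$$

With accumulating traces, the equation at $y$ is $\sum_i(1-\lambda^{\tau_i})(\epsilon_i-\hat V(y))=0$. Adding the two shows that $\hat V(s)$ is the average of the $\epsilon_i$.

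With replacing traces, it is $\hat V(y)$ that equals this average, and so

$$\hat V(s)=\frac1n\sum_i\epsilon_i\Big(1+\lambda^{\tau_i}-\frac1n\sum_j\lambda^{\tau_j}\Big).$$

Therefore

$$MSE^A_n=\frac1n,\qquad MSE^R_n=\frac1n+\frac{n-1}{n^2}Var(\lambda^{\tau_1}).$$

Replacing traces are strictly worse for every $n\ge2$. An extension to λ < 1 must thus allow for a loss as well as a gain.

## 3. Exact Comparison of Monte Carlo Methods

If $p=0$ the two MC methods coincide, so we take $p>0$ in this section.

### 3.1. The Abstracted Chain

We use the two-state reduction of Singh and Sutton (1996). Cutting a trial at its visits to $s$ produces $k$ loops with probability $qp^k$, followed by a final segment. Given $k$, the segment rewards are independent. A loop has total reward $r_s$, with mean $R_s$, and the final segment has total reward $r_T$, with mean $R_T$. Hence $V(s)=R_T+pR_s/q$ and $MSE_n^F=Var_n^F=v/n$, where

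$$v=Var(r_T)+\frac pqVar(r_s)+\frac p{q^2}R_s^2 .$$

Let $w_T,w_s,w_k$ be these three terms divided by $v$. Then $w=w_s+w_k\le1$ is the share of the variance that comes from loops.

### 3.2. Variance and MSE After Any Number of Trials

Define

$$\theta_n=\int_0^1\frac{t}{q+pt}\;nt^{n-1}\,dt .$$

This is the mean of $U/(q+pU)$, where $U$ is the largest of $n$ independent uniform variables on $[0,1]$. It follows that $\theta_n$ increases with $n$ and that $n/(n+1)\le\theta_n\le1$.

THEOREM 1: *For every $n\ge1$,*

$$\frac{Var^E_n}{Var^F_n}=w_T\rho_T+w_s\rho_s+w_k\rho_k,\qquad \frac{MSE^E_n}{MSE^F_n}=\frac{Var^E_n}{Var^F_n}+w_k\frac{np}{(n+1)^2},$$

*where*

$$\begin{aligned}
\rho_T&=1+p\,\theta_n\frac{n-1}{n+1},\\
\rho_s&=\frac{n^2}{(n+1)^2}\Big[1+p\,\theta_{n+1}\frac n{n+2}\Big],\\
\rho_k&=\frac{n^2}{(n+1)^2}\Big[1+p\,\frac{n-1}{n+3}\cdot\frac{n+1+q\theta_{n+1}}{n+2}\Big].
\end{aligned}$$

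**Proof:** Given the total number of visits to $s$, all ways of dividing them among the trials are equally likely. The conditional moments can therefore be computed exactly and then averaged. See Appendix A.1. ■

Singh and Sutton mentioned the possibility of a combined estimator that is never worse than either method. Theorem 1 supplies one.

COROLLARY 1a: *Divide the total loop reward by $n+1$, divide the total final-segment reward by $n$, and add the results. For every chain and every $n$, this estimate has MSE at most $\min(MSE^F_n,MSE^E_n)$.*

**Proof:** Its variance is $vw_T/n+nvw/(n+1)^2$, and its squared bias is $vw_kp/(n+1)^2$. Its MSE divided by $v/n$ is therefore $w_T+(wn^2+w_knp)/(n+1)^2$. This is at most 1, and term by term it is at most the MSE ratio in Theorem 1. ■

### 3.3. Location of the Crossover

THEOREM 2: *Both ratios in Theorem 1 increase strictly with $n$ and tend to $1+p$. Both are less than 1 when $n\le 2w/p+1/2$. Moreover,*

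$$MSE^E_n>MSE^F_n\ \text{ for all }\ n\ge\frac{2w}p+\frac72,\qquad Var^E_n>Var^F_n\ \text{ for all }\ n\ge\frac{2w}p+\frac92 .$$

*Neither 7/2 nor 9/2 can be replaced by a smaller constant, even among chains with $w=1$.*

**Proof:** Each expression in Theorem 1 is built from increasing factors, so it suffices to check the sign at the stated thresholds. A single self-loop with small $p$ gives sharpness. See Appendix A.2. ■

The MSE crossover thus lies in a window of width three for every chain. The lower end of the window shows that the coefficient 2 is optimal too. In particular, $2/p+7/2$ trials suffice whatever the rewards, and no number independent of $p$ suffices.

For a self-loop with unit rewards and $p=0.6$, the bounds on $\theta_n$ put the MSE ratio below 0.97 at $n=5$ and above 1.03 at $n=6$. This proves the crossover that Singh and Sutton observed in simulation.

### 3.4. Discounting

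Suppose, in this subsection only, that returns are discounted by $\gamma\in(0,1]$, with $V$ and $v>0$ defined accordingly. Let $p_\gamma=E\{\gamma^\tau;\tau<\infty\}$, where $\tau$ is the time of the first revisit to $s$.

THEOREM 3: *For MC averages of discounted returns,*

$$\lim_{n\to\infty}\frac{MSE^E_n}{MSE^F_n}=q\,\frac{1+p_\gamma}{1-p_\gamma}.$$

*Every-visit MC is therefore eventually better whenever $p_\gamma<p/(2-p)$. This holds on every chain with $p>0$ if $\gamma\le1/2$.*

**Proof:** Let $D_j$ be the return from the $j$th visit of a trial minus $V(s)$, or 0 if there is no such visit. For $j\le k$, the strong Markov property at the $k$th visit gives $E\{D_jD_k\}=vp^{j-1}p_\gamma^{k-j}$. So $\sum_jD_j$ has mean 0 and variance $v(1+p_\gamma)/(q(1-p_\gamma))$.

The every-visit error is the average of $n$ independent copies of this sum, multiplied by $n/N$, where $N$ is the total number of visits. The factor $n/N$ is at most 1 and tends to $q$. The limit follows from the uniform integrability of squared normalized sums of i.i.d. centered variables with finite variance. Finally, $p_\gamma\le\gamma p$. ■

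## 4. Analytic Comparison for General λ

We return to undiscounted chains and take 0 < λ < 1. The equations (1) are now coupled, so the two-state reduction is unavailable. Lemma 1 in Appendix A.3 shows that

$$\Gamma=\lim_{n\to\infty}\frac{MSE^A_n}{MSE^R_n}=\lim_{n\to\infty}\frac{Var^A_n}{Var^R_n}$$

exists. Replacing traces are better in the long run when $\Gamma>1$.

### 4.1. Sharp Bounds at the Starting State

THEOREM 4: *Let 0 < λ < 1, and let every trial start at $s$. For every chain and all rewards,*

$$\frac{4(1+\lambda)}{(2+\lambda)^2}\ \le\ \Gamma\ \le\ \frac{1-\lambda^2p^2}{1-\lambda^2p}\ \le\ \frac2{1+\sqrt{1-\lambda^2}} .$$

*For each λ, the leftmost quantity is the infimum of $\Gamma$ over chains and the rightmost is its maximum. The middle bound is attained for every $p$.*

**Proof:** In reversed time, an accumulating trace is a discounted occupation time. A suitably rescaled replacing trace is the conditional expectation of that occupation time at the first hit of the state. At λ = 1 only the trace of $s$ matters, so conditioning can only help. At λ < 1 the error involves the traces of many states, conditioned at different times, and their covariances can outweigh the gain. We bound these covariances pair by pair. See Appendices A.3–A.5. ■

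COROLLARY 4a: *At the starting state, switching to replacing traces multiplies the long-run MSE by a factor between 1/2 and 9/8. Both constants are optimal over all chains and all λ. If the starting state cannot be revisited, the factor is at least 1.*

**Proof:** The outer bounds in Theorem 4 are monotone in λ and tend to 8/9 and 2 as $\lambda\to1$. For the last claim, set $p=0$. ■

As $\lambda\to1$ the middle bound tends to the MC ratio $1+p$. The lower bound does not tend to 1, because the unfavorable chains change with λ.

### 4.2. Arbitrary States

THEOREM 5: *Let 0 < λ < 1. For every starting distribution and every state $s$,*

$$\frac1{1+3\lambda^2/8}\ \le\ \Gamma\ \le\ 1+\lambda^2 .$$

**Proof:** See Appendix A.6. ■

By Theorem 4, the order $\lambda^2$ is correct on both sides. We do not claim that the coefficients in Theorem 5 are optimal.

### 4.3. Summary

*Table 1.* Ratio of accumulate-trace MSE to replace-trace MSE, without discounting.

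| Setting | Singh and Sutton (1996) | This paper |
|---|---|---|
| λ = 1, finite $n$ | bounds at $n=1$ | exact, and increasing in $n$ |
| λ = 1, crossover | exists | unique, between $2w/p+1/2$ and $2w/p+7/2$ |
| λ < 1, starting state | open | sharp two-sided limits for each λ |
| λ < 1, any state | open | limit between $(1+3\lambda^2/8)^{-1}$ and $1+\lambda^2$ |

## 5. Conclusions

At λ = 1, the statistical advantage of replacing traces begins after about $2w/p$ trials and then grows steadily. At λ < 1 it is not guaranteed, even with unlimited data. The possible gain is still larger than the possible loss: at the starting state, replacing traces can nearly halve the long-run MSE and can raise it by at most one eighth.

Our results for λ < 1 are asymptotic and concern batch updating with lookup tables. They do not cover online learning with a constant step size, where Singh and Sutton observed large differences in stability. Finite-sample bounds for λ < 1 and the best constants in Theorem 5 remain open.

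## Appendix A. Proofs of Analytical Results

### A.1. Proof of Theorem 1: Exact Errors of Every-Visit MC

Let $N_i$ be the number of visits to $s$ in trial $i$, and put $N=\sum_iN_i$ and $K=N-n$. The every-visit estimate gives weight $j/N$ to the $j$th loop of a trial and weight $N_i/N$ to its final segment. Given all the $N_i$, it therefore has mean $R_T+R_sZ$ and variance $Z_TVar(r_T)+Z_sVar(r_s)$, where

$$Z=\frac{\sum_iN_i(N_i+1)}{2N}-1,\qquad Z_T=\frac{\sum_iN_i^2}{N^2},\qquad Z_s=\frac{\sum_i\sum_{j<N_i}j^2}{N^2}.$$

Thus

$$Var^E_n=E\{Z_T\}Var(r_T)+E\{Z_s\}Var(r_s)+R_s^2Var(Z).\tag{A.1}$$

Write $l^{(j)}=l(l+1)\cdots(l+j-1)$. Given $N$, the vector $(N_i)$ is uniform on the compositions of $N$ into $n$ positive parts. Multiplying series of the form $\sum_{l\ge1}l^{(j)}z^{l-1}=j!(1-z)^{-j-1}$ and extracting coefficients gives

$$E\{N_1^{(i)}N_2^{(j)}\mid N\}=i!\,j!\,N^{(i+j)}/n^{(i+j)},$$

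where only $j=0$ is needed if $n=1$. We apply this with the identities

$$l^2=l^{(2)}-l,\qquad 6\sum_{j<l}j^2=2l^{(3)}-9l^{(2)}+6l,\qquad (l^{(2)})^2=l^{(4)}-4l^{(3)}+2l^{(2)}.$$

The results are

$$E\{Z_T\mid N\}=\frac1n\Big[1+\frac{n-1}{n+1}\frac KN\Big],\qquad E\{Z_s\mid N\}=\frac{2K-nK/N}{(n+1)(n+2)},\qquad E\{Z\mid N\}=\frac K{n+1},$$

$$\begin{aligned}
Var(Z\mid N)&=\frac{N+1}{N(n+1)}\Big[\frac{(n+5)(N+2)(N+3)}{(n+2)(n+3)}-\frac{6(N+2)}{n+2}+1-\frac{N(N+1)}{n+1}\Big]\\
&=\frac{(n-1)K(K-1)(1+1/N)}{(n+1)^2(n+2)(n+3)}.
\end{aligned}$$

For the last step, note that the bracket is quadratic in $N$ and vanishes at $N=n$ and $N=n+1$.

Since $E\{z^K\}=(q/(1-pz))^n$, we have

$$E\{K\}=np/q,\qquad Var(K)=np/q^2,\qquad E\{K(K-1)\}=n(n+1)p^2/q^2.$$

Using $1/N=\int_0^1z^{N-1}dz$ and substituting $t=qz/(1-pz)$ gives

$$E\{K/N\}=p\theta_n,\qquad E\{K(K-1)/N\}=np^2\theta_{n+1}/q .$$

The definition of $\theta_n$ also gives $(n+1)q\theta_n+np\theta_{n+1}=n$. Combining these facts,

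$$E\{Z_T\}=\frac{\rho_T}n,\qquad E\{Z_s\}=\frac pq\cdot\frac{n(2-q\theta_n)}{(n+1)(n+2)}=\frac{p\rho_s}{qn},$$

$$Var(Z)=\frac{Var(K)}{(n+1)^2}+E\{Var(Z\mid N)\}=\frac{p\rho_k}{q^2n}.$$

Substitution in (A.1) proves the variance formula. Since $E\{Z\}=np/(q(n+1))$, the squared bias is $p^2R_s^2/(q^2(n+1)^2)$, as Singh and Sutton found. This proves the MSE formula. ■

### A.2. Proof of Theorem 2: The Crossover

*Monotonicity.* The quantity

$$\frac{n+1+q\theta_{n+1}}{n+2}=1-\frac{1-q\theta_{n+1}}{n+2}$$

increases with $n$, as do the other factors in $\rho_T,\rho_s,\rho_k$. All three therefore increase strictly to $1+p$. Adding the bias term to $\rho_k$ changes its summand $n^2/(n+1)^2$ to $\frac n{n+1}\cdot\frac{n+p}{n+1}$, which also increases to 1.

*A formula for the sign.* Let $\rho$ be either ratio, and set $\iota=0$ for variance and $\iota=1$ for MSE. Then

$$\frac{(n+1)^2}p(\rho-1)=w_T\phi_T+w_s\phi_s+w_k(\phi_k+\iota n)-\Big(n+\frac12\Big)\frac{2w}p,\tag{A.2}$$

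where

$$\phi_T=(n^2-1)\theta_n,\qquad\phi_s=\frac{n^3\theta_{n+1}}{n+2},\qquad\phi_k=\frac{n^2(n-1)(n+1+q\theta_{n+1})}{(n+2)(n+3)}\le\frac{n^2(n-1)}{n+3}.$$

*Few trials.* Suppose $n\le2w/p+1/2$. If $n\ge2$, each of $\phi_T$, $\phi_s$ and $\phi_k+n$ is at most $n^2-1$. The subtracted term in (A.2) is at least $n^2-1/4$, so $\rho<1$. If $n=1$, then $w>0$, $\rho_T=1$, $\rho_s\le1/3$ and $\rho_k+p/4\le1/2$. Again $\rho<1$.

*Many trials.* Put $c=9/2-\iota$. By monotonicity it suffices to treat the least integer $n\ge2w/p+c$. This integer satisfies $n\ge4$ and $pn<15/2$. The subtracted term in (A.2) is at most

$$(n+\tfrac12)(n-c)\le n^2-(4-\iota)n-\tfrac74 .$$

From $\theta_n\ge n/(n+1)$ we get $\phi_T\ge n^2-n$ and $\phi_s\ge n^3(n+1)/(n+2)^2\ge n^2-3n$. We also get

$$\phi_k\ge\frac{n^2(n^2-1)}{(n+2)^2}\Big(1-\frac p{n+3}\Big)\ge n^2-4n+\frac{11n^2+16n}{(n+2)^2}-pn>n^2-4n-\frac32,$$

because $11n^2+16n\ge6(n+2)^2$ for $n\ge4$. So (A.2) is positive.

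*Sharpness.* Take one state with a self-loop and unit rewards, so that $w=w_k=1$. Fix $c<9/2-\iota$, and for large $n$ choose $p=2/(n-c)$. Then $n=2w/p+c$. Since $\phi_k\le n^2-4n+O(1)$, expression (A.2) is at most $(c-9/2+\iota)n+O(1)$, which is eventually negative. ■

### A.3. Long-Run Error in Terms of the Reversed Chain

From here on, 0 < λ < 1. Reading a trace along the time-reversed chain is a known device (see Blier, Tallec & Ollivier, 2021). So is the linearization that gives the asymptotic covariance of LSTD(λ) (see Devraj, Kontoyiannis & Meyn, 2018). We give the details because we need both traces, and convergence of the MSE itself.

Let $P$ be the transition matrix on nonterminal states, $\nu$ the starting distribution, and $d(x)$ the expected number of visits to $x$ in a trial. The *reversed chain* $Y_0,Y_1,\dots$ has transition matrix

$$Q_{xy}=d(y)P_{yx}/d(x),$$

and it dies on leaving $x$ with the remaining probability $\nu(x)/d(x)$. Let $E_x$ denote expectation given $Y_0=x$. Let $\tau_y=\min\{k\ge0:Y_k=y\}$, with $\lambda^\infty=0$. Define

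$$G=(I-\lambda Q)^{-1},\qquad L_y=\sum_{k\ge0}\lambda^k\mathbf 1\{Y_k=y\},\qquad\ell_y=G_{yy}\lambda^{\tau_y}.$$

Then $E_xL_y=E_x\ell_y=G_{xy}$. Also define

$$h_y=\frac{[(I-P)^{-1}]_{sy}}{d(y)},\qquad u_y=(1-\lambda)h_y+\frac{\lambda\mathbf 1\{y=s\}}{d(s)},$$

$$W_A=\sum_yu_yL_y,\qquad W_R=\sum_yu_y\ell_y .$$

Direct substitution gives $h_y=(Qh)_y+\mathbf 1\{y=s\}/d(s)$. Hence $Gu=h$, and $E_xW_A=E_xW_R=h_x$.

Finally, let $\delta_t=r_{t+1}+V(s_{t+1})-V(s_t)$ and $\sigma^2(x)=E\{\delta_t^2\mid s_t=x\}$.

LEMMA 1: *For either trace, (1) has a unique solution, and batch TD(λ) converges to it for small step sizes. With $W=W_A$ or $W_R$ as appropriate,*

$$\lim_n n\,MSE_n=\lim_n n\,Var_n=\sum_xd(x)\sigma^2(x)\,E_xW^2>0 .\tag{A.3}$$

**Proof:** *Existence.* Let $M$ be the total number of steps in the data and $S$ the number of nonterminal states. For a function $f$ with $f(T)=0$, put

$$(B_nf)(y)=\sum_{\text{trials}}\sum_te_t(y)[f(s_t)-f(s_{t+1})].$$

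Set the trace to 0 before each trial and at termination, and sum by parts. This gives $(B_nf)(y)=\sum_{z\ne y}c_{yz}[f(y)-f(z)]$, where $z$ may be $T$, and $c_{yz}$ is the total decrease of the trace of $y$ on arrivals at $z$. We have $c_{yz}\ge0$ and $\sum_zc_{yz}\le M$. Also $c_{yz}\ge1-\lambda$ if the transition $y\to z$ was observed.

On the visited states, $I-B_n/M$ is therefore the matrix of a chain that is absorbed within $S$ steps with probability at least $((1-\lambda)/M)^S$. It follows that $B_n$ is invertible there, with inverse bounded by a polynomial in $M$. The same argument applies to $I-\alpha B_n$ for $0<\alpha\le1/M$, so the batch iteration converges.

*Linearization.* For replacing traces, multiply $e_t(y)$ by the constant $G_{yy}$, which does not change the solution of (1). In both cases

$$B_n(\hat V-V)=\sum_{i=1}^n\xi_i,$$

where $\xi_i$ is the vector $\sum_te_t\delta_t$ for trial $i$. The traces are bounded and the $\delta_t$ are martingale differences, so the $\xi_i$ are i.i.d. with mean zero and finite variance.

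Comparing the probabilities of individual paths shows that, for any nonnegative function $\Phi$,

$$E\sum_t\mathbf 1\{s_t=x\}\Phi(s_t,\dots,s_0)=d(x)\,E_x\Phi(Y_0,Y_1,\dots).\tag{A.4}$$

Under this correspondence, $e_t(y)$ becomes $L_y$ or $\ell_y$. With $D=\mathrm{diag}(d)$, both methods therefore have

$$B:=E\{B_n/n\}=D(I-\lambda P)^{-1}(I-P).$$

Row $s$ of $B^{-1}=[\lambda I+(1-\lambda)(I-P)^{-1}]D^{-1}$ is $u$. By orthogonality of martingale differences and (A.4), $E(u\cdot\xi_1)^2$ is the sum in (A.3).

*Convergence of moments.* Let $\mathcal E_n$ be the event $\|B_n/n-B\|\le1/(2\|B^{-1}\|)$. Trial lengths have all moments, so the probability that $\mathcal E_n$ fails decays faster than any power of $n$. Given the state sequences, the expected squared error is at most a polynomial in $M$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E_n$ thus contributes $o(1/n)$ to the MSE.

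On $\mathcal E_n$, the matrices $(B_n/n)^{-1}$ are bounded, and they converge in probability to $B^{-1}$. The variables $\|n^{-1/2}\sum_i\xi_i\|^2$ are uniformly integrable, since they converge in distribution and have the same mean as their limit. Hence

$$\sqrt n\,\big(\hat V(s)-V(s)\big)-n^{-1/2}\sum_iu\cdot\xi_i\to0$$

in mean square, which gives both limits.

They are positive because $E_xW^2\ge h_x^2$ and $\sum_xd(x)h_x\sigma^2(x)=v>0$. ■

By (A.3), it suffices to compare $E_xW_A^2$ with $E_xW_R^2$ for each $x$.

### A.4. Facts Used in the Proofs of Theorems 4 and 5

Put $H=(I-\lambda^2Q)^{-1}$ and

$$f_{yz}=E_y\lambda^{\tau_z}=\frac{G_{yz}}{G_{zz}},\qquad b_{yz}=E_y\lambda^{2\tau_z}=\frac{H_{yz}}{H_{zz}},$$

$$\eta_y=\frac{G_{yy}}{H_{yy}}-1\ge0,\qquad\mu_y=\lambda-\eta_y,\qquad X_{yz}=H_{yz}(G-I)_{zy}\ge0 .$$

Splitting pairs of visits according to their order gives $E_xL_yL_z=H_{xy}G_{yz}+H_{xz}(G-I)_{zy}$. Consequently

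$$E_xW_A^2=\sum_yH_{xy}u_y(2h_y-u_y),\tag{A.5}$$

$$C_{yz}:=Cov_y(L_y,L_z)=X_{yz}-\eta_yH_{yy}G_{yz}\le X_{yz}.\tag{A.6}$$

LEMMA 2:

*(a) For every $y$, $\ \mu_y\ge0$ and $(1-\lambda)\sum_zX_{yz}=(1-\lambda)\sum_zX_{zy}=\eta_yH_{yy}$.*

*(b) For $z\ne y$, $\ X_{yz}\le\lambda f_{zy}H_{yy}G_{yz}$ and $b_{zy}X_{yz}\le\lambda f_{zy}X_{zy}$.*

*(c) For all $y,z$, $\ 4b_{zy}C_{yz}\le(b_{zy}\mu_y+\mu_z)(X_{yz}+X_{zy})$. In particular, $C_{yy}\le\mu_yX_{yy}$.*

**Proof:** (a) The two sums are the diagonal entries of the resolvent identity

$$G-H=(1-\lambda)H(G-I)=(1-\lambda)(G-I)H .$$

Now fix $z$ and let

$$\psi(y)=(1-\lambda)\sum_{k\ge0}\lambda^kE_y\{1-b_{Y_kz}\},$$

where $b_{Y_kz}=0$ after the chain has died. The resolvent identity gives $(1-\lambda)GH=G-\lambda H$, so

$$1-\psi(y)=(1+\eta_z)f_{yz}-\lambda b_{yz}\ge0 .$$

In particular $\mu_z=\psi(z)\ge0$. The terms defining $\psi$ are nonnegative. Dropping those with $k<\tau_y$ gives the further inequality

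$$\mu_z\ge f_{zy}\psi(y).\tag{A.7}$$

(b) Decomposing at the last visit to $y$ gives

$$G_{yz}/G_{yy}=\sum_{k\ge1}\lambda^k\Pr\nolimits_y\{Y_k=z,\ Y_1,\dots,Y_k\ne y\}.$$

The same formula holds for $H$ with $\lambda^2$ in place of $\lambda$. Thus

$$(1+\eta_y)H_{yz}\le\lambda G_{yz}.\tag{A.8}$$

Both claims follow, since $X_{yz}=f_{zy}G_{yy}H_{yz}$ and $X_{zy}=b_{zy}H_{yy}G_{yz}$.

(c) For $z=y$, expansion gives $\mu_yX_{yy}-C_{yy}=\eta_yH_{yy}-(1-\lambda)X_{yy}$, which is nonnegative by (a).

Let $z\ne y$. We may assume $C_{yz}>0$, and then $f_{zy}>0$. By (A.6) and (b),

$$\lambda C_{yz}\le\mu_yX_{yz}.\tag{A.9}$$

Next, $\eta_yH_{yy}=E_y\sum_k(\lambda^k-\lambda^{2k})\mathbf 1\{Y_k=y\}$. Keep only the terms with $k\ge\tau_z$, and apply (A.8) with $y$ and $z$ exchanged:

$$\eta_yH_{yy}\ge f_{yz}G_{zy}-b_{yz}H_{zy}\ge G_{zy}\,\frac{1-\psi(y)}{1+\eta_z}.$$

Because $f_{yz}\ge b_{yz}$, we also have $G_{yz}\ge(1+\eta_z)H_{yz}$. Multiplying the two inequalities gives $\eta_yH_{yy}G_{yz}\ge(1-\psi(y))X_{yz}$, that is, $C_{yz}\le\psi(y)X_{yz}$. By (A.7),

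$$f_{zy}C_{yz}\le\mu_zX_{yz}.\tag{A.10}$$

Now (b), (A.9), (A.10) and the arithmetic–geometric mean inequality give

$$(b_{zy}\mu_y+\mu_z)(X_{yz}+X_{zy})\ge(\lambda b_{zy}+f_{zy})\Big(1+\frac{b_{zy}}{\lambda f_{zy}}\Big)C_{yz}\ge4b_{zy}C_{yz}.\qquad■$$

We also need an exact expression for the difference between the two traces. Fix $x$ and put $a_y=b_{xy}$. Define

$$A_{yz}=E_x\{\lambda^{2\tau_y};\tau_y<\tau_z\}\quad(z\ne y),\qquad A_{yy}=a_y/2 .$$

Apply the strong Markov property at $\min(\tau_y,\tau_z)$, and note that $E_y\ell_y\ell_z=G_{yy}G_{yz}=E_yL_y\,E_yL_z$. For all $y,z$ this gives

$$a_y=A_{yz}+A_{zy}b_{zy},\tag{A.11}$$

$$\Delta_{yz}:=E_x\ell_y\ell_z-E_xL_yL_z=-A_{yz}C_{yz}-A_{zy}C_{zy}.\tag{A.12}$$

### A.5. Proof of Theorem 4: Sharp Bounds at the Starting State

If all trials start at $s$, then $h\equiv1$ and $d(s)=1/q$. Thus $u_y=1-\lambda+\kappa\mathbf 1\{y=s\}$, where $\kappa=\lambda q$. Row $s$ of $Q$ sums to $p$, and every other row sums to 1.

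*Upper bound.* We have

$$u_y(2-u_y)=[(I-\lambda^2Q)\mathbf 1]_y+\lambda^2pq\,\mathbf 1\{y=s\}.$$

So (A.5) gives $E_xW_A^2=1+\lambda^2pqH_{xs}$. A revisit to $s$ takes at least one step and has probability at most $p$, whence $H_{xs}\le H_{ss}\le1/(1-\lambda^2p)$. Since $E_xW_R^2\ge h_x^2=1$,

$$\Gamma\le1+\frac{\lambda^2pq}{1-\lambda^2p}=\frac{1-\lambda^2p^2}{1-\lambda^2p}.$$

Equality holds when $s$ is the only nonterminal state, for then $W_R=1$ and $H_{ss}=1/(1-\lambda^2p)$.

Let $p_*=1/(1+\sqrt{1-\lambda^2})$. The identity

$$2p_*(1-\lambda^2p)-(1-\lambda^2p^2)=\lambda^2(p-p_*)^2$$

shows that the maximum over $p$ is $2p_*$.

*Lower bound.* The quantity to be bounded is

$$E_xW_R^2-E_xW_A^2=(1-\lambda)^2\sum_{y,z}\Delta_{yz}+2\kappa(1-\lambda)\sum_y\Delta_{ys}+\kappa^2\Delta_{ss}.\tag{A.13}$$

The equation $Gu=\mathbf 1$ says that $(1-\lambda)\sum_zG_{yz}=1-\kappa G_{ys}$. By (A.6) and Lemma 2(a),

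$$J_y:=(1-\lambda)\sum_zC_{yz}=\kappa\eta_yH_{yy}G_{ys}=\kappa(X_{ys}-C_{ys})\ge0 .$$

For the first term of (A.13), we use (A.11), (A.12) and Lemma 2(c):

$$\begin{aligned}
\Delta_{yz}&=-a_yC_{yz}-a_zC_{zy}+A_{zy}b_{zy}C_{yz}+A_{yz}b_{yz}C_{zy}\\
&\le-a_yC_{yz}-a_zC_{zy}+\tfrac14(a_y\mu_y+a_z\mu_z)(X_{yz}+X_{zy}).
\end{aligned}$$

Sum this using Lemma 2(a) and $a_yH_{yy}=H_{xy}$. The first term of (A.13) is then at most

$$-2(1-\lambda)\sum_ya_yJ_y+(1-\lambda)\sum_yH_{xy}\eta_y\mu_y .$$

For the second term, note that $b_{ys}C_{sy}\le b_{ys}X_{sy}\le X_{ys}$. The last step is Lemma 2(b) if $y\ne s$, and is an equality if $y=s$. Therefore

$$\Delta_{ys}=A_{ys}(b_{ys}C_{sy}-C_{ys})-a_sC_{sy}\le a_y(X_{ys}-C_{ys})-a_sC_{sy}.$$

So the second term of (A.13) is at most $2(1-\lambda)\sum_ya_yJ_y-2\kappa a_sJ_s$.

The third term is $-\kappa^2a_sC_{ss}\le0$. On adding the three bounds, the sums $\sum_y a_yJ_y$ cancel, and we obtain

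$$E_xW_R^2-E_xW_A^2\le(1-\lambda)\sum_yH_{xy}\,\eta_y(\lambda-\eta_y)\le\frac{1-\lambda}{1-\lambda^2}\cdot\frac{\lambda^2}4=\frac{\lambda^2}{4(1+\lambda)}.$$

Since $E_xW_A^2\ge1$, it follows that

$$\frac1\Gamma\le1+\frac{\lambda^2}{4(1+\lambda)}=\frac{(2+\lambda)^2}{4(1+\lambda)}.$$

*Sharpness of the lower bound.* Lengthen the example of Section 2.3 to $s\to1\to\dots\to k\to T$. Give each of the states $1,\dots,k$ a self-loop of probability $1/(2-\lambda)$, and keep the terminal fair sign as the only reward. Only $x=k$ contributes to (A.3), and $E_kW_A^2=1$ because $p=0$.

Let $W_j$ have the law of $W_R$ started from $j$, with $W_0=1$ at $s$. Then $E W_j=1$. In law,

$$W_j=1-\lambda/2+\lambda^\tau W_{j-1},$$

where $\tau$ is an independent holding time with $E\lambda^\tau=\lambda/2$ and $E\lambda^{2\tau}=\beta:=\lambda^2/(2+\lambda)$. Hence $EW_j^2=1-\lambda^2/4+\beta EW_{j-1}^2$, and

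$$\frac1\Gamma=EW_k^2=1+\frac{\lambda^2}{4(1+\lambda)}(1-\beta^k).$$

Letting $k\to\infty$ completes the proof. ■

### A.6. Proof of Theorem 5: Arbitrary States

*Upper bound.* For $z\ne y$ we have $f_{zy}\le\lambda$, so Lemma 2(b) gives $C_{yz}\le\lambda^2G_{yy}G_{yz}$. The same inequality holds for $z=y$, by Lemma 2(c) and $G_{yy}-1\le\lambda G_{yy}$. The strong Markov property gives

$$E_x\ell_y\ell_z=A_{yz}G_{yy}G_{yz}+A_{zy}G_{zz}G_{zy}.$$

By (A.12), $E_xL_yL_z\le(1+\lambda^2)E_x\ell_y\ell_z$. Multiply by $u_yu_z\ge0$ and sum.

*Lower bound.* By (A.12) and $0\le A_{yz}\le a_y$,

$$E_xW_R^2-E_xW_A^2\le\sum_yH_{xy}u_y\Lambda_y,\qquad\Lambda_y=\frac1{H_{yy}}\Big[-u_yC_{yy}+2\sum_{z\ne y}u_z(-C_{yz})_+\Big].$$

In view of (A.5), it suffices to show, whenever $u_y>0$, that

$$\Lambda_y\le\tfrac38\lambda^2(2h_y-u_y).$$

Fix such a $y$. Rescale $u$ and $h$ so that $h_y=1$, and write $\eta=\eta_y$. Put $g_z=(1-\lambda)G_{yz}$ and $m=1-g_y$. Then $0\le m\le\lambda$ and $\sum_{z\ne y}g_z\le m$.

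For $z\ne y$, define $t_z\ge0$ by $X_{yz}=\lambda^2t_zH_{yy}G_{yz}$, with $t_z=0$ if $G_{yz}=0$. Let $\zeta=\sum_{z\ne y}g_zt_z$. Lemma 2(a) becomes

$$\eta=\lambda-m+\lambda^2\zeta .$$

By Lemma 2(b), $t_z\le f_{zy}/\lambda\le\Pr_z\{\tau_y<\infty\}$. This probability is at most $h_z$, because $h\ge0$ and $Qh\le h$. Since $u_z\ge(1-\lambda)h_z$, we get $u_zG_{yz}\ge g_zt_z$.

Put $c=u_yG_{yy}$. Then $1-m\le c\le1$ and $\sum_{z\ne y}u_zG_{yz}=1-c$. We use the two elementary inequalities

$$(\eta-\lambda^2t)_+\le\eta-\lambda^2\min(\zeta,t),\qquad t\min(\zeta,t)\ge\zeta t-\zeta^2/4 .$$

As $-C_{yz}/H_{yy}=G_{yz}(\eta-\lambda^2t_z)$, they give

$$\Lambda_y\le-\frac{c\,C_{yy}}{G_{yy}H_{yy}}+2\eta(1-c)-\lambda^2\zeta^2(2-m/2).\tag{A.14}$$

We claim that the right side of (A.14) is at most $\frac38\lambda^2(2-c/G_{yy})$. Both expressions are affine in $c$, so it suffices to check the endpoints. At $c=1$, the right side of (A.14) is nonpositive. At $c=1-m$, the target is $\frac38\lambda^2(1+\lambda)$, and the right side of (A.14) equals

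$$m(\lambda-m)+\lambda^2\big[(1+m)\zeta-(2-m/2)\zeta^2\big]\le m(\lambda-m)+\lambda^2\frac{(1+m)^2}{8-2m}.$$

By convexity on $[0,1]$, the last fraction is at most $1/8+13m/24$. Writing $m=\lambda r$, it remains to check that

$$r(1-r)+\tfrac18+\tfrac{13}{24}\lambda r\le\tfrac38(1+\lambda).$$

Both sides are affine in λ. At λ = 0 the left side is at most 3/8. At λ = 1 it is at most $(37/48)^2+1/8<3/4$. ■
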